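# Linear Warm-up Is a Near-Optimal Step Size Schedule for the Curvature-aided Incremental Aggregated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Close to the minimizer of a strongly convex sum of $m$ functions, one iteration of the curvature-aided incremental aggregated gradient (CIAG) method is as effective as one full gradient iteration. Wai, Shi, Nedić and Scaglione left open the design of a step size scheme that reaches this regime from a distant start. We determine, up to logarithmic factors, how long the best predetermined schedule takes. Let $Q=L/\mu$ be the condition number and let $\Lambda=L_HR/\mu$, where $L_H$ is the Hessian Lipschitz constant and $R$ the initial distance. For large $\Lambda\le Q$, we prove that every schedule needs $\tilde\Omega(Q+m\sqrt\Lambda)$ cyclic iterations to reduce the distance by a factor of 16. The schedule may be non-monotone, and the hard instance has convex, equally smooth components. A linear warm-up reaches the full gradient regime in $\tilde{\mathcal O}(Q+m\sqrt\Lambda)$ iterations and so matches this bound. We also show that a nondecreasing schedule which rises too steeply can fail to converge.

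## 1 Introduction

We study the finite sum problem

$$\min_{\theta\in\mathbb R^d}\ F(\theta):=\sum_{i=1}^m f_i(\theta),\tag{1}$$

with convex, twice continuously differentiable components and $m$ large. The CIAG method of Wai et al. [1] visits one component per iteration and replaces the other gradients by their latest first-order Taylor expansions. Near the solution it can use the step size $2/(\mu+L)$ of the full gradient (FG) method, and it then has the rate of FG per iteration.

From a distant start, [1] and its extended version [2] certify only a step size of order $1/(mL\sqrt\Lambda)$. With that step size, halving the distance can take $\Omega(mQ\sqrt\Lambda)$ iterations. The authors of [1] suggest raising the step size over time and leave the design and analysis of such a scheme open. In [2] they describe restarts, without a complexity bound. We ask how short the initial phase can be made by the choice of schedule.

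Oracle lower bounds do not answer this question. For a single function with $\Lambda\le Q$, the second-order oracle complexity has exponent $2/7$ in $\Lambda$ [3, 4]. Second-order lower bounds for finite sums appear in [5, 6, 7]. A bound that covers accelerated methods cannot have an exponent above $2/7$.

Nor can one assume that the best schedule is monotone. Occasional long steps accelerate gradient descent by a polynomial factor [8], and matching lower bounds were found only recently [9, 10, 11, 12]. CIAG can imitate long steps even when every step size is below $2/L$, since the steps of one pass may add up to $2m/L$.

This paper shows that no schedule gives CIAG a polynomial gain over a linear warm-up when $\Lambda\le Q$; see Table 1. To our knowledge, it is the first tight bound for time-varying step sizes in this method.

| Step sizes | Length of the initial phase |
|---|---|
| Constant step size certified in [1, 2] | $\Omega(mQ\sqrt\Lambda)$ |
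| Every predetermined schedule (Theorem 1) | $\tilde\Omega(Q+m\sqrt\Lambda)$ |
| Linear warm-up (Theorem 2) | $\tilde{\mathcal O}(Q+m\sqrt\Lambda)$ |

**Table 1.** Worst-case iteration counts of cyclic CIAG for large $\Lambda\le Q$.

Our lower bound borrows two ideas from the work on gradient descent. Opening a new coordinate at selected long steps is due to Ma and Chen [9]. Linking adjacent coordinates by functions that later disconnect follows Ye and Liu [10] and the work they build on. The new ingredients are a way to slow the iterate down through its stored Hessians, and a potential argument that exploits it. Our upper bound treats CIAG as a perturbed FG method, as in [1, 13], and uses a discrete form of Brezis' estimate for gradient flows [14]. Linearly growing step sizes also appear, together with momentum, in Doikov's accelerated Newton method [15].

### 1.1 Notations and Preliminaries

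We write $[m]=\{1,\dots,m\}$ and $(x)_+=\max\{x,0\}$. Norms are Euclidean or spectral. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $\log(Q+\Lambda)$.

Let $\chi$ vanish on $(-\infty,-1]$ and satisfy $\chi''(u)=(1-|u|)_+$, and put $\chi_\delta(u)=\delta\chi(u/\delta)$. Then $\chi_\delta$ is convex and equals $(u)_+$ for $|u|\ge\delta$. Moreover $0\le\chi_\delta'\le1$, $\chi_\delta''\le1/\delta$, and $\chi_\delta''$ is $\delta^{-2}$-Lipschitz.

## 2 The CIAG Method with a Step Size Schedule

All components are first evaluated at $\theta^0$. Iteration $k\ge0$ visits component $i_k$ at $\theta^k$. Let $\tau_i^k\le k$ be the time of the latest visit to component $i$, counting the initialization as a visit. The update is

$$\theta^{k+1}=\theta^k-\gamma_k\tilde g^k,\qquad \tilde g^k=\sum_{i=1}^m\Big(\nabla f_i(\theta^{\tau_i^k})+\nabla^2f_i(\theta^{\tau_i^k})(\theta^k-\theta^{\tau_i^k})\Big).\tag{2}$$

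We assume $k-\tau_i^k\le K$ for some integer $K\ge1$. The cyclic rule $i_k=(k\bmod m)+1$ allows $K=m$.

A *schedule* is any sequence with $0\le\gamma_k\le2/L$ that is fixed before the functions are chosen. It may depend on $m$, on the constants $\mu,L,L_H,R$ below, and on the number of iterations.

## 3 Convergence Analysis

An *instance* consists of convex components and an initial point, in any dimension, satisfying the conditions of [1].

**Assumption 1.** Each $\nabla^2f_i$ is $L_{H,i}$-Lipschitz, and $\sum_iL_{H,i}\le L_H$.

**Assumption 2.** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 3.** The function $F$ is $\mu$-strongly convex, and its minimizer satisfies $\|\theta^0-\theta^\star\|\le R$.

Recall that $Q=L/\mu$ and $\Lambda=L_HR/\mu$. Our main result is the following lower bound.

**Theorem 1.** *There are absolute constants $c_0,\Lambda_0>0$ with the following property. Let $m\ge7$ and $\Lambda_0\le\Lambda\le Q$, and use the cyclic rule. For every schedule and every*

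$$T\le c_0\Big(Q+\frac{m\sqrt\Lambda}{\log^{70}\Lambda}\Big),$$

*there is an instance with $d\le\sqrt\Lambda$ and $L_{H,i}=L_H/m$ for all $i$ on which $\|\theta^T-\theta^\star\|\ge R/16$.*

We have not optimized the constants or the power of the logarithm. A nondecreasing schedule matches the bound up to logarithmic factors.

**Theorem 2.** *Let $\Lambda\ge1$. Let $\omega=\mathcal O(\log(Q+\Lambda))$ be the least positive integer with $2^\omega\ge4000\,\omega^3(Q+\Lambda)$, and put $T_0=9\omega^2\lceil\omega(Q+100K\sqrt\Lambda)\rceil$. Use*

$$\gamma_k=\min\Big\{\frac1L,\ \frac{k+K}{10^4\,\omega K^2L_HR}\Big\}\quad(k<T_0),\qquad\gamma_k=\frac2{\mu+L}\quad(k\ge T_0).\tag{3}$$

*On every instance, $\|\theta^k-\theta^\star\|\le\mu/(4L_H)$ for all $k\ge T_0$, and*

$$\limsup_{k\to\infty}\|\theta^k-\theta^\star\|^{2/k}\le1-\frac{4Q}{(Q+1)^2}.$$

For nondecreasing schedules we can also bound the individual step sizes, with no logarithmic loss and no relation between $\Lambda$ and $Q$.

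**Theorem 3.** *Suppose that cyclic CIAG with a nondecreasing schedule converges on every instance. Then*

$$\gamma_{nm}\le\frac1m\max\Big\{\frac{16}L,\ \frac{32(n+1)}{L_HR}\Big\}\qquad\text{whenever }\ n+1\le\min\Big\{\frac Q{16},\frac{\sqrt\Lambda}6\Big\}.$$

Complete proofs are in Sections 5–7.

### 3.1 Proof Sketch of Theorem 1

The hard instance passes the error from one coordinate to the next. During stage $j$, coordinate $j$ exceeds a threshold by about $\rho_j$. This activates a convex *link*, which pushes coordinate $j+1$ away from the minimizer with force $p_j$. At a chosen time the schedule takes a long stride, coordinate $j+1$ crosses its own threshold, and stage $j+1$ begins.

Other long strides could end a stage too early, so we add *brakes*. A brake has a narrow peak of curvature $\lambda$ at each point where its component is visited. With a 1-Lipschitz second derivative, such a peak changes the true slope by only $\lambda^2$. However, CIAG extrapolates the curvature for a whole pass. A force $u$ then moves the iterate by $\mathcal O(u/\lambda)$ per pass, whatever the step sizes are.

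The stages are chosen by the next lemma. Fix $M=1000$ and $A=70$, and define the cost of a stride $w$ to a stage of capacity $W$ as

$$c(w,W)=\frac wM+M^3\big(1+\min\{w,\sqrt W\}\big).$$

**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds for all sufficiently large $R$. Let $N\le R/(C_1\log^AR)$, let $h_1,\dots,h_N\in[0,\sqrt R]$, and put $h_0=h_{N+1}=0$. There are indices $0=a_0<\dots<a_{J+1}=N+1$ and numbers $y_j\ge1$, $W_j\ge M^6$, for $0\le j\le J$, such that:*

*(i) the numbers $\rho_j:=y_jW_j$ satisfy $\rho_j\le R$, $\rho_0=R$ and $\rho_J\ge R/8$;*

*(ii) $y_jh_{a_j}\le MW_j$ and $\sum_{a_j<n<a_{j+1}}c(y_jh_n,W_j)\le W_j$;*

*(iii) for $j<J$, we have $h_{a_{j+1}}>0$, and $p_j:=2\rho_{j+1}/h_{a_{j+1}}$ satisfies*

$$\max\Big\{1,\frac{y_{j+1}^2}{16}\Big\}\le p_j\le\min\Big\{y_j^2,\frac{\rho_{j+1}^2}{16}\Big\},\qquad p_j^2h_{a_{j+1}}\le My_j^3W_j.$$

The brakes account for the truncation at $\sqrt W$ in the cost. Because of it, a constant factor is lost only when the scale changes by a fixed power. This happens $\mathcal O(\log\log R)$ times, so the total loss is polylogarithmic.

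### 3.2 Length of the Initial Phase

**The optimal length —** Let $T^\star$ be the least $T$ for which some schedule guarantees $\|\theta^T-\theta^\star\|\le\mu/(4L_H)$ on every instance. Under the hypotheses of Theorem 1, Theorems 1 and 2 give

$$T^\star=\tilde\Theta(Q+m\sqrt\Lambda).$$

The FG method with step size $1/L$ reaches the same ball in $\tilde{\mathcal O}(Q)$ iterations. Up to logarithms, CIAG can therefore match it from the start exactly when $m\sqrt\Lambda\lesssim Q$.

**The shape of the warm-up —** For $\Lambda\le Q$, Theorem 3 forces $\gamma_k=\mathcal O((k+m)/(m^2L_HR))$ during the first $\Theta(\sqrt\Lambda)$ passes. The slope in (3) is within a factor $\mathcal O(\omega)$ of this limit.

## 4 Conclusions

We have given a globally convergent schedule that takes CIAG to the FG rate, and shown that it is optimal up to logarithms among predetermined schedules when $L_HR\le L$. Theorem 1 concerns the last iterate under the cyclic rule. It does not cover step sizes chosen from observed data, random orders, or momentum. For $\Lambda>Q$ it applies with $\Lambda$ replaced by $Q$, and we do not claim that it is tight there.

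## 5 Proof of Theorem 1

**Normalization.** If $T\le Q/3$, take $d=1$, $f_i(\theta)=\mu\theta^2/(2m)$ and $\theta^0=R$. Then $\theta^T\ge(1-2T/Q)R\ge R/3$. For $c_0\le1/6$, we may therefore assume $T\le2c_0m\sqrt\Lambda/\log^A\Lambda$.

Rescaling the variable, the objective and the step sizes preserves $Q$, $\Lambda$ and $\gamma_kL$. So we may take

$$R=\sqrt{\frac\Lambda{400M^4}},\qquad L_H=M^3,\qquad\mu=\frac1{400MR},\qquad L\ge M^3R,$$

where the last inequality is $\Lambda\le Q$. In particular $\gamma_k(\mu+R)\le1$. Pad the first $T$ steps with zeros so that $m$ divides $T$. For small $c_0$ and large $\Lambda_0$, we have $T/m\le R/(C_1\log^AR)$ and $T/m+2\le R/4$.

**Blocks and stages.** Split $[m]$ into seven consecutive *groups*, each of size at least $m/14$. Let $q_i$ be the size of the group containing $i$. The iterations split into *blocks* $\nu=0,\dots,7T/m-1$, each visiting one group. We regard the initialization as blocks $-7,\dots,-1$ with zero step sizes. Let $t_\nu$ be the sum of the step sizes in block $\nu$, and put $\hat t_\nu=\min\{t_\nu,\sqrt R\}$.

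Mark nonnegative blocks greedily: among those at distance at least 7 from all marked blocks, mark one with the largest $\hat t_\nu$. When this stops, every nonnegative block can be charged to a marked block within distance 6 whose $\hat t$ is at least as large. Each marked block receives at most 13 charges. A block between two consecutive marked blocks is charged to one of those two.

Let $h_1,\dots,h_N$ be the values of $\hat t$ at the marked blocks, in time order. Since $N\le T/m$, Lemma 1 applies. For $1\le j\le J$, let $\nu_j$ be the $a_j$-th marked block. *Stage $j$* consists of the blocks strictly between $\nu_j$ and $\nu_{j+1}$, where stage 0 starts with the initialization and stage $J$ ends at time $T$.

For each $j<J$, choose a group $G_j$ that is not visited in any block within distance 1 of $\nu_{j+1}$ or, if $j\ge1$, of $\nu_j$. This excludes at most six groups. The group $G_j$ is visited during stage $j$, since marked blocks are at least 7 apart. Let $\pi_j^k$ be the fraction of $i\in G_j$ for which $\tau_i^k$ lies in stage $j$. Put $\pi_{-1}^k=\pi_J^k=p_{-1}=0$ and $s_j=M^2y_j^2$.

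The next lemma, proved in Section 5.1, designs one coordinate under prescribed forces.

**Lemma 2.** *For each $0\le j\le J$ there are a threshold $b_j\ge0$, with $b_0=0$, and convex functions $\psi_{ij}:\mathbb R\to[0,\infty)$, $i\in[m]$, with the following properties. Each $\psi_{ij}$ vanishes at $0$, and $\psi_{ij}''$ is 1-Lipschitz and at most $R$. Consider $z_{k+1}=z_k-\gamma_kd_k$, where*

$$d_k=\mu z_k-p_{j-1}\pi_{j-1}^k+s_j\pi_j^k+\sum_{i=1}^m\frac{\psi_{ij}'(z_{\tau_i^k})+\psi_{ij}''(z_{\tau_i^k})(z_k-z_{\tau_i^k})}{q_i},\tag{4}$$

*started from $R$ if $j=0$ and from $0$ otherwise.*

*(a) If $j\ge1$, then $z_k=0$ before stage $j-1$, and $0\le z_k\le b_j$ before block $\nu_j-1$. Also $p_{j-1}b_j\le s_{j-1}\rho_{j-1}/4$.*

*(b) Throughout stage $j$, including its end point, $z_k\ge b_j+\rho_j/2$.*

**The instance.** Use coordinates $\theta_0,\dots,\theta_J$, so that $d\le N+1\le\sqrt\Lambda$. Start at $\theta^0=(R,0,\dots,0)$. For $j<J$, put $\delta_j=\sqrt{p_j}\le y_j$ and define the link

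$$D_j(\theta)=s_j\,\chi_{y_j}\Big(\theta_j-b_j-y_j-\frac{p_j}{s_j}\big[\theta_{j+1}-\chi_{\delta_j}(\theta_{j+1}-b_{j+1}-\delta_j)\big]\Big).$$

The components are

$$f_i(\theta)=\frac\mu{2m}\|\theta\|^2+\frac1{q_i}\Big(\sum_{j<J:\ i\in G_j}D_j(\theta)+\sum_{j=0}^J\psi_{ij}(\theta_j)\Big).$$

Each link is a nondecreasing convex function of a convex function. Thus all terms are convex, nonnegative and zero at the origin. Hence $F$ is $\mu$-strongly convex and $\theta^\star=0$.

The argument of $\chi_{y_j}$ has gradient norm at most $\sqrt2$. Its Hessian has norm at most $\delta_j/s_j$ and is $(1/s_j)$-Lipschitz. By the chain rule, $\|\nabla^2D_j\|\le2s_j/y_j+\delta_j\le3M^2R$, and $\nabla^2D_j$ has Lipschitz constant at most

$$2^{3/2}s_j/y_j^2+3\sqrt2\,\delta_j/y_j+1\le4M^2.$$

Links whose indices have equal parity use disjoint coordinates, and the $\psi_{ij}$ terms are separable. Therefore $\nabla^2f_i$ has Lipschitz constant at most $14(8M^2+1)/m\le L_H/m$, and $\|\nabla^2F\|\le\mu+14(6M^2+1)R\le L$. Assumptions 1–3 hold.

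**The trajectory.** We claim that each coordinate $j$ of (2) follows (4) until the end of stage $j$. We use induction on time, simultaneously for all $j$. By the choice of $G_j$, a visit to $G_j$ up to the end of stage $j+1$ is of one of three types.

1. *It occurs before block $\nu_j-1$.* Then $\theta_j\le b_j$ and $\theta_{j+1}=0$. The argument of $\chi_{y_j}$ is at most $-y_j$, so the gradient and Hessian of $D_j$ vanish.

2. *It occurs in stage $j$, before block $\nu_{j+1}-1$.* Then $\theta_j\ge b_j+\rho_j/2$ and $0\le\theta_{j+1}\le b_{j+1}$. The argument is at least $\rho_j/2-y_j-\rho_j/4\ge y_j$. So $D_j$ has partial derivatives $s_j$ and $-p_j$ in coordinates $j$ and $j+1$, and zero Hessian.

3. *It occurs in stage $j+1$.* Then $\theta_{j+1}\ge b_{j+1}+\rho_{j+1}/2\ge b_{j+1}+2\delta_j$. Entry $j+1$ of $\nabla D_j$ and row $j+1$ of $\nabla^2D_j$ vanish, whatever the value of $\theta_j$.

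Until the end of stage $j$, the stored models of the links thus contribute exactly $-p_{j-1}\pi_{j-1}^k+s_j\pi_j^k$ to entry $j$ of $\tilde g^k$. The quadratic terms are tracked without error. This proves the claim, and Lemma 2(b) gives

$$\|\theta^T-\theta^\star\|\ge\theta_J^T\ge\rho_J/2\ge R/16.\qquad\blacksquare$$

### 5.1 Proof of Lemma 2

We first quantify the effect of a brake.

**Lemma 3.** *Let $G$ be a group of size $q$, and put $\bar z_k=q^{-1}\sum_{i\in G}z_{\tau_i^k}$. Let $\lambda>0$ and $u,\mu'\ge0$ satisfy $\gamma_k(\lambda+\mu')\le1$. Suppose that, at the start of block $\nu$, the current point and the points stored by $G$ are at least $\underline z$. Suppose also that, on an initial segment of the block,*

$$z_{k+1}\ge z_k-\gamma_k\big[u+\mu'(z_k-\underline z)+\lambda(z_k-\bar z_k)\big].$$

*Then all points produced on that segment are at least $\underline z-3u\min\{t_\nu,1/\lambda\}$.*

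*Proof.* Translate so that $\underline z=0$ and the block starts at $k=0$. Then

$$z_{k+1}\ge(1-\gamma_k\mu'-\gamma_k\lambda)z_k+\gamma_k\lambda(\bar z_k-u/\lambda).$$

For $Z_k=\max\{0,-z_0,\dots,-z_k\}$, this gives both $Z_{k+1}\le Z_k+\gamma_ku$ and $Z_{k+1}\le\max\{Z_k,\,u/\lambda-\bar z_k\}$. The first bound yields $Z_k\le ut_\nu$.

If the block does not visit $G$, then $\bar z_k\ge0$, and the second bound yields $Z_k\le u/\lambda$. Otherwise the block has $q$ iterations and $-\bar z_k\le q^{-1}\sum_{l=0}^kZ_l$. Induction then gives $Z_k\le(1+1/q)^ku/\lambda\le3u/\lambda$. ∎

Fix $j$ and drop it from the subscript of $\psi_{ij}$. For a finite set $S$, let

$$\kappa_{\lambda,S}(z)=\max_{a\in S}\,(\lambda-|z-a|)_+.$$

This function is 1-Lipschitz, attains its maximum $\lambda$ on $S$, and has integral at most $|S|\lambda^2$. We put brakes on two groups and set all other $\psi_i$ to zero. Steps 1 and 2 concern $j\ge1$, and we write $p=p_{j-1}$.

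**Step 1: the rise to the threshold.** Let $U$ be the group visited in block $\nu_j-1$, and put $\lambda_0=R^{-1/2}$. For a parameter $b\ge0$ and $i\in U$, set

$$\psi_i''(z)=\min\{(b-z)_+,\ \kappa_{\lambda_0,S_i}(z)\},\qquad\psi_i(0)=\psi_i'(0)=0.$$

Here $S_i$ consists of $0$ and the points where $i$ is visited, up to and including block $\nu_j-1$. We build $S_i$ as the recursion runs. This is consistent as long as $z_k$ is nondecreasing, because a new largest point does not change $\psi_i''$ to the left of the previous one.

To prove monotonicity through block $\nu_j$, we show by induction that $d_k\le0$. This holds initially. We have $d_{k+1}=(1-\gamma_kH_k)d_k+\zeta_k$, where $H_k\in[\mu,\mu+\lambda_0]$ is the stored curvature and $\zeta_k$ is the change caused by the next visit. During this period $\pi_{j-1}^k$ is nondecreasing and $\pi_j^k=0$. A visit that moves the stored point of $i\in U$ from $a$ to $a'\ge a$ contributes

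$$\frac1{q_i}\int_a^{a'}\big(\psi_i''(z)-\psi_i''(a)\big)\,dz\le0,$$

since $\psi_i''(a)=\min\{(b-a)_+,\lambda_0\}$. Hence $\zeta_k\le0$ and $d_{k+1}\le0$. Note also that $0\le\psi_i'\le(T/m+2)/R\le1/4$ on $[0,\infty)$.

Let $z(b)$ be the position at the start of block $\nu_j-1$. It is obtained from $b$ by finitely many continuous operations, and $z(0)\ge0$. Put

$$\bar b=1+39p\sum_{n=a_{j-1}}^{a_j}h_n.$$

Before stage $j-1$ the iterate stays at $0$. Afterwards, while the stored points are at most $b-1$, we have $d_k\ge-p+\lambda_0(z_k-\bar z_k)$. Lemma 3, applied to $-z_k$ with $\mu'=0$, bounds the rise in block $\nu$ by $3p\hat t_\nu$. By the charging rule and induction on time, $z(\bar b)\le\bar b-1$. The intermediate value theorem now gives $b_j\in[0,\bar b]$ with $z(b_j)=b_j$. We fix $b=b_j$.

Lemma 1(ii) gives $\sum_{n=a_{j-1}}^{a_j-1}h_n\le2MW_{j-1}/y_{j-1}$. Together with (iii), this yields

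$$b_j\le1+39(2M\rho_{j-1}+2\rho_j)\le99MR,\qquad pb_j\le118My_{j-1}^3W_{j-1}\le\tfrac14s_{j-1}\rho_{j-1}.$$

This proves (a). The target $z^\circ:=b_j+\rho_j$ satisfies $\mu z^\circ\le1/4$.

**Step 2: the long stride.** In block $\nu_j-1$, all members of $U$ are visited at points $z\ge b_j$, where $\psi_i''=0$. From then on they contribute a constant $\eta\in[0,1/4]$ to $d_k$, as long as $z_k\ge b_j$.

In block $\nu_j$ we therefore have $d_k=\mu z_k-p+\eta$. This is at most $-p/2$ while $z_k\le z^\circ$, because $p\ge1$. Since $pt_{\nu_j}/2\ge\rho_j$ and the motion is monotone, the block ends with $z_k\ge z^\circ$.

**Step 3: holding the coordinate.** If stage $j$ is empty we are done. Otherwise let $V$ be the group visited in block $\nu_j+1$, or any group if $j=0$. For $j=0$ put $z^\circ=R$ and $\eta=0$. Write $y=y_j$, $W=W_j$ and $\lambda=y/\sqrt W$. From (ii) and $W\ge M^6$,

$$\sum_{n=a_j}^{a_{j+1}}\big(1+\min\{yh_n,\sqrt W\}\big)\le\frac{5W}{M^3}.\tag{5}$$

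Consecutive marked blocks are at most 13 apart. So each $i\in V$ is visited at most $2(a_{j+1}-a_j+1)\le W/64$ times in stage $j$.

Assign a trial slope $\xi_k\in[0,y^2/64]$ to each of these visits. Run (4) with $(\xi_k,\lambda)$ in place of $(\psi_i'(z_k),\psi_i''(z_k))$, and with the contribution of $U$ fixed at $\eta$. We show that (b) holds for every choice of $\xi$.

If $j\ge1$, then in block $\nu_j+1$ we still have $\pi_{j-1}^k=1$ and $\pi_j^k=0$. By (iii), $\mu z^\circ+\eta+y^2/64\le p$. Hence

$$d_k\le\mu(z_k-z^\circ)+\frac\lambda{|V|}\sum_i(z_k-z_{\tau_i^k}),$$

where the sum is over the members already visited in this block. Thus $z_{k+1}$ is at least a convex combination of $z_k$, $z^\circ$ and the newly stored points. All these points stay at or above $z^\circ$. For $j=0$, the initialization gives the same conclusion.

In the remaining blocks, Lemma 3 applies with $\mu'=\mu$, a level $\underline z\le z^\circ$, and $u=2s_j\ge s_j+\mu z^\circ+\eta+y^2/64$. As $1/\lambda\le\sqrt R$, block $\nu$ lowers the level by at most $6M^2y\min\{y\hat t_\nu,\sqrt W\}$. By the charging rule and (5), the total decrease is at most $390\rho_j/M\le\rho_j/2$. This proves (b) for the trial run.

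For $i\in V$, let $S_i$ be its set of visited points in stage $j$. Define $\psi_i''=\kappa_{\lambda,S_i}$ with $\psi_i(0)=\psi_i'(0)=0$. Since $\lambda\le\rho_j/2$, this function vanishes on $(-\infty,b_j]$, which contains all earlier visits to $V$. Steps 1 and 2 are therefore unaffected.

Finally, $0\le\psi_i'\le(W/64)\lambda^2=y^2/64$. So the map from the trial slopes $\xi_k$ to the actual slopes $\psi_i'(z_k)$ is a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point, at which the trial run is exactly (4). ∎

### 5.2 Proof of Lemma 1

We process $h_1,\dots,h_N$ while maintaining a set of *tokens*. A token has an integer level $\ell\ge0$, a capacity $W\ge M^6$ with $4^\ell W\le R$, and a balance $B\in[0,W]$. There is at most one token per level. We start with $(\ell,W,B)=(0,R,R)$ and use the potential

$$\Phi=\sum_{\text{tokens}}2^{-\ell}\frac B{\log^AW},\qquad\Phi_0=\frac R{\log^AR}.$$

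Bernoulli's inequality gives, for $w>1$,

$$W\ge w^{1-1/(2A)}\ \Longrightarrow\ \log^AW\ge\tfrac12\log^Aw.\tag{6}$$

We will maintain $\Phi\ge\Phi_0/2$. Some token then has $W/\log^AW\ge\Phi_0/4$. For large $R$, applying (6) with $w=R$ shows that this token has $W\ge R/8$.

**The update.** Given $h=h_n$, let $\ell^*$ be the largest nonnegative integer for which some token, called the parent, satisfies

$$\ell\ge\ell^*\qquad\text{and}\qquad4^{4\ell^*}h\le M4^{3\ell}W.\tag{7}$$

It exists because $h\le\sqrt R\le R/8$. Put $w=4^{\ell^*}h$, and let $w_0\ge8M^6$ be a large absolute constant. Then do the following.

1. Discard all tokens above level $\ell^*$. By maximality, each has $W<4w/M$.
2. Subtract $c(4^\ell h,W)$ from each remaining balance, and discard tokens whose balance becomes negative.
3. If $w\ge w_0$ and $16^{\ell^*}h/2\le R$, create the child $(\ell^*+1,\,w/8,\,w/8)$.
4. If $w\ge w_0$ and $16^{\ell^*}h/2>R$, discard all tokens and create the child $(0,R,R)$.

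**The change in potential.** If $w<w_0$, each balance loses at most an absolute constant, and hence so does $\Phi$. Rule 4 resets $\Phi$ to $\Phi_0$. It remains to treat rule 3. Put $\Gamma=w/(M\log^Aw)$.

A token at level $\ell\le\ell^*$, with $\alpha=4^{\ell-\ell^*}$, loses a balance of at most

$$\min\{W,\alpha w/M\}+M^3+M^3\min\{\alpha w,\sqrt W\}.$$

We use $\min\{a,b\}\le a^{3/4}b^{1/4}$ and take $w_0$ large. Splitting at $W=w^{1-1/(2A)}$ and using (6),

$$\frac{\min\{W,\alpha w/M\}}{\log^AW}\le\max\big\{2\alpha\Gamma,\ \alpha^{3/4}w^{1-1/(8A)}\big\}\le2\alpha^{3/4}\Gamma.$$

Splitting at $W=w^{3/2}$ and using $(2/3)^A\le M^{-4}$,

$$\frac{M^3\min\{\alpha w,\sqrt W\}}{\log^AW}\le\max\big\{\alpha\Gamma,\ M^3\alpha^{3/4}w^{15/16}\big\}\le\alpha^{3/4}\Gamma.$$

Since $\sum_{\ell\le\ell^*}2^{-\ell}\alpha^{3/4}\le4\cdot2^{-\ell^*}$, these tokens lower $\Phi$ by at most $2M^3+12\cdot2^{-\ell^*}\Gamma$.

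By (6), each token discarded in rule 1 has $W/\log^AW\le\max\{8\Gamma,w^{1-1/(2A)}\}=8\Gamma$. Together they lower $\Phi$ by at most $8\cdot2^{-\ell^*}\Gamma$. The child adds at least $2^{-\ell^*}M\Gamma/16>20\cdot2^{-\ell^*}\Gamma$. The net decrease is thus at most $2M^3$.

Every update either resets $\Phi$ or lowers it by at most an absolute constant $C_1/2$. Hence $\Phi\ge\Phi_0-NC_1/2\ge\Phi_0/2$ throughout.

**The stages.** Choose a final token with $W\ge R/8$ and list its line of descent from the initial token. Let the $j$-th token be created at step $a_j$, with level $\ell_j$ and capacity $W_j$, and put $y_j=4^{\ell_j}$. Property (i) is immediate.

Each token paid its costs until its child was created, or until the end if it is the last one. This gives the sum in (ii). Also $y_jh_{a_j}=32W_j$ under rule 3, and $y_jh_{a_j}\le\sqrt R\le W_j$ otherwise.

Under rule 3, $p_j=16^{\ell^*}=y_{j+1}^2/16$. Under rule 4, $y_{j+1}=1$ and $1\le p_j=2R/h\le16^{\ell^*}\le y_j^2\le R^2/16$. In both cases (iii) follows from (7). ∎

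## 6 Proof of Theorem 2

We need a discrete version of the estimate in [14].

**Lemma 4.** *Let FG steps of sizes $\gamma_l\le1/L$, with sum $t>0$, lead from $x$ to $x'$. Then for every $v$,*

$$\|\nabla F(x')\|\le\|\nabla F(v)\|+\|x-v\|/t.$$

*Proof.* Denote the iterates by $x_l$ and their gradients by $g_l$, and put $G=\|\nabla F(x')\|$. By the standard inequalities for smooth convex functions [16, Theorem 2.1.5], $\|g_l\|$ is nonincreasing and

$$F(x_l)-F(x_{l+1})\ge\gamma_l\langle g_{l+1},g_l\rangle+\frac1{2L}\|g_l-g_{l+1}\|^2\ge\frac{\gamma_l}2\big(\|g_l\|^2+\|g_{l+1}\|^2\big).$$

Hence $F(x_l)-F(x')\ge\frac{\gamma_l}2\|g_l\|^2+(\frac{\gamma_l}2+\sum_{i>l}\gamma_i)G^2$. Convexity also gives

$$\|x_{l+1}-v\|^2\le\|x_l-v\|^2-2\gamma_l\big(F(x_l)-F(v)\big)+\gamma_l^2\|g_l\|^2.$$

Substituting and summing over $l$,

$$t^2G^2\le\|x-v\|^2-\|x'-v\|^2-2t\big(F(x')-F(v)\big)\le\|x-v\|^2+t^2\|\nabla F(v)\|^2.$$

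The last step uses $F(x')-F(v)\ge\langle\nabla F(v),x'-v\rangle$. ∎

Put $r_k=\|\theta^k-\theta^\star\|$ and $e^k=\tilde g^k-\nabla F(\theta^k)$, and define

$$\Delta_k=\frac{k+K}K\max_{(k-K)_+\le l\le k}\|\theta^k-\theta^l\|,\qquad E_k=(k+K)\gamma_k\|e^k\|.$$

Assumption 1 gives $\|e^k\|\le\frac{L_H}2(K\Delta_k/(k+K))^2$. An FG step with $\gamma\le2/(\mu+L)$ is $(1-\mu\gamma)$-Lipschitz. Thus, for $k<T_0$,

$$r_{k+1}\le(1-\mu\gamma_k)r_k+\frac{E_k}{k+K},\qquad E_k\le\frac{\Delta_k^2}{2\cdot10^4\,\omega R}.\tag{8}$$

The choice of $\omega$ ensures $2+\log_2(T_0/K)\le\omega$, and so $\sum_{k<T_0}(k+K)^{-1}\le\omega$.

**A displacement bound.** For $4K\le k\le T_0$, we claim that

$$\Delta_k\le40r+20\omega E,\qquad r:=\max_{k/2\le l\le k}r_l,\quad E:=\max_{k/2\le l<k}E_l.\tag{9}$$

The step sizes on $[k/2,k)$ lie in $[\bar\gamma/2,\bar\gamma]$, where $\bar\gamma$ is the first formula of (3) evaluated at $k$. Choose $S$ with $k/4<2^SK\le k/2$, so that $1\le S\le\omega$. Put $k_s=k-2^sK$ and $v_S=\theta^\star$. For $s<S$, let $v_s$ be the result of running FG from $\theta^{k_{s+1}}$ until time $k_s$, with the same step sizes.

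Nonexpansiveness gives $\|\theta^{k_s}-v_s\|\le2^{s+1}KE/k$ for $s<S$. Apply Lemma 4 to the run starting at $\theta^{k_s}$, with $v=v_s$, for $s=S,\dots,1$. This run has total step size at least $2^{s-2}K\bar\gamma$, so

$$\|\nabla F(v_0)\|\le\frac{16r+8(S-1)E}{k\bar\gamma}.$$

In each of the last $K$ iterations, the distance to $v_0$ grows by at most $\bar\gamma\|\nabla F(v_0)\|+2E/k$. Hence $\|\theta^l-v_0\|\le(K/k)(16r+8SE)$ for $k-K\le l\le k$. This proves (9).

**Boundedness.** We show by induction that $r_k\le2R$ and $\Delta_k\le100R$ for $k\le T_0$. If this holds before $k$, then (8) gives $E_l\le R/(2\omega)$ for $l<k$, and so $r_k\le3R/2$. For $k<4K$ it follows that $\Delta_k\le20R$. Otherwise (9) gives $\Delta_k\le90R$.

**Reaching the ball.** Let $X(k)=\max_{k\le l\le T_0}\Delta_l/(200R)\le1/2$. By (8), $E_l\le2RX(k)^2/\omega$ for $k\le l<T_0$. The integer $k_\star=\lceil\omega(Q+100K\sqrt\Lambda)\rceil$ satisfies $\mu\gamma_{k_\star}k_\star\ge\omega$. So for $k\ge k_\star$ and $2k\le l\le T_0$,

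$$r_l\le2R\big(e^{-\omega}+X(k)^2\big).\tag{10}$$

For $4k\le T_0$, inserting this in (9) gives

$$X(4k)\le0.4e^{-\omega}+0.6X(k)^2\le\max\{e^{-\omega},X(k)^2\}.$$

After $\lceil\log_2\omega\rceil$ applications we obtain $X(4\omega^2k_\star)\le2^{-\omega}$. By (10), $r_l\le4R\,2^{-\omega}\le\mu/(4L_H)$ for $8\omega^2k_\star\le l\le T_0$. This range contains $[T_0-K,T_0]$.

**The final rate.** For $k\ge T_0$, write $\gamma=2/(\mu+L)$, $\beta=1-\mu\gamma$ and $\bar r_k=\max_{k-K\le l\le k}r_l$. Then

$$r_{k+1}\le\beta r_k+2\gamma L_H\bar r_k^2.$$

While $\bar r_k\le\mu/(4L_H)$, the right side is at most $(1-\mu\gamma/2)\bar r_k$. The iterates therefore stay in the ball and converge.

Fix $\beta'\in(\beta,1)$. Eventually $2\gamma L_H\bar r_k\le(\beta'-\beta)(\beta')^K$, and induction then gives $r_k=\mathcal O((\beta')^k)$. Since $\beta^2=1-4Q/(Q+1)^2$, the theorem follows. ∎

## 7 Proof of Theorem 3

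We may assume $Q\ge16$. Put

$$\beta_n=\prod_{k=nm}^{(n+1)m-1}(1-\mu\gamma_k)\in(0,1],\qquad h_n=\frac{1-\beta_n}\mu.$$

Then $\beta_n$ is nonincreasing and $h_n$ is nondecreasing. It suffices to prove

$$h_n\le\max\Big\{\frac8L,\ \frac{16(n+1)}{L_HR}\Big\}\tag{11}$$

in the stated range of $n$. Indeed, (11) gives $\mu h_n\le1/2$, and so $m\mu\gamma_{nm}\le-\log\beta_n\le2\mu h_n$.

Suppose $n$ is the first index in that range at which (11) fails. Then

$$H:=\frac{1-\prod_{l<n}\beta_l}\mu\le\sum_{l<n}h_l\le\min\Big\{nh_n,\frac1{2\mu}\Big\}.$$

Define

$$g=\frac{(1-\mu H)R}{H+h_n/2}\ge\frac R{2(n+1)h_n},\qquad\delta=\frac{gh_n}2.$$

In dimension one, let every component equal $\mu\theta^2/(2m)$, and add $g(2\chi_\delta(\theta)-\theta)$ to $f_1$. The added term is even and convex, and it equals $g|\theta|$ for $|\theta|\ge\delta$. Its second derivative is at most $4/h_n\le L/2$ and has Lipschitz constant $8/(gh_n^2)\le L_H$. With $\theta^0=R$, this is an instance with $\theta^\star=0$.

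Component 1 is visited at the points $x_l=\theta^{lm}$. Whenever $|x_l|\ge\delta$,

$$x_{l+1}=\beta_lx_l-gh_l\operatorname{sign}(x_l).$$

The sequence therefore descends from $R$ to $x_n=(1-\mu H)R-gH=\delta$. We claim that for all $l\ge n$,

$$|x_l|\ge\delta\qquad\text{and}\qquad\beta_l|x_l|\le gh_l-\delta.$$

This holds for $l=n$. If it holds for $l$, then $|x_{l+1}|=gh_l-\beta_l|x_l|$ lies in $[\delta,\,gh_l-\beta_l\delta]$. Since $gh_l\ge2\delta$,

$$\beta_{l+1}|x_{l+1}|\le\beta_l(gh_l-\beta_l\delta)\le gh_l-\delta\le gh_{l+1}-\delta.$$

The claim follows. Hence CIAG does not converge on this instance, contrary to the hypothesis. ∎
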